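\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{comm}{Comment}[section]
\newcommand{\R}{\mathbb{R}}

\title{A short proof of identifiability for two-component skew normal mixtures with one known component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Jain, Levine, Radivojac and Trosset on identifiability of a mixture of two skew normal distributions, one of which is known. A single argument, with no asymptotic estimates, covers the univariate (SN), multivariate (MSN) and canonical fundamental (CFUSN) families. It also shows that a rank-one restriction in their CFUSN theorem is unnecessary, as they conjectured.
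\end{abstract}

\section{Introduction}

We consider a mixture $\alpha f_1+(1-\alpha)f_0$ of two skew normal densities in which $f_1$ is given, and ask whether the mixture determines $\alpha$ and $f_0$. Mixtures with a given component arise in multiple testing, where $f_1$ is the null density \citep{storey}. They also arise in learning from positive and unlabeled examples, where $f_1$ can be sampled separately \citep{blanchard}.

Some restriction on $f_0$ is necessary; nonparametric ones are studied by \citet{bordes} and \citet{patra}. For a standard normal $f_1$, \citet{ghosal} take $f_0$ to be a mixture of skew normals, and \citet{oh} treat skew normal scale mixtures under a linear independence assumption. The results proved here are due to \citet{jain18}, who allow both components to be skew normal.\footnote{All statements and numbers quoted from that paper refer to its arXiv version. We have not compared them with the journal version \citep{jain19}.} They attach to each component a matrix $\Gamma$, recalled in Section~\ref{sec:sn}. Their Theorems 1 and 2 give identifiability for the SN and MSN families when $\Gamma$ differs from the matrix $\Gamma_1$ of the known component. Their Theorem 3 does the same for the CFUSN family, but also excludes certain rank-one differences $\Gamma_1-\Gamma$. Following \citet{teicher}, they compute limits of ratios of characteristic and moment generating functions. This requires asymptotic estimates for these functions, cases according to the semidefinite order and, for CFUSN, an analysis of parallel columns in the skewness matrices. We know of no other proof of the three theorems.

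Our proof replaces these steps by one observation: a half-normal law and its mirror image add up to twice a normal law. Modulo measures with a Gaussian convolution factor, every half-normal term can therefore be turned to face right, at the cost of a sign. After this is done, identifiability follows by comparing total masses. Section~\ref{sec:iden} gives the comparison, and Section~\ref{sec:sn} applies it to all three families in Theorem~\ref{thm:main}. The two standard facts needed along the way are proved in Section~\ref{sec:aux}.

\section{Problem Statement}
\label{sec:problem}

Fix a density $f_1$ and a family of densities $\mathcal P_0$ on $\R^K$, identifying densities that agree almost everywhere. The family of mixtures
\[
\mathcal F(\mathcal P_0,f_1)=\{\alpha f_1+(1-\alpha)f_0:\ \alpha\in(0,1),\ f_0\in\mathcal P_0\}
\]
is \emph{identifiable} if, for $a,b\in(0,1)$ and $f_2,f_3\in\mathcal P_0$, the equation
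\begin{equation}\label{eq:mix}
af_1+(1-a)f_2=bf_1+(1-b)f_3
\end{equation}
forces $a=b$ and $f_2=f_3$. It is enough to prove $a=b$, since (\ref{eq:mix}) then reduces to $f_2=f_3$.

\section{An identifiability criterion for mixtures with a known component}
\label{sec:iden}

The criterion concerns distributions on the real line, and will be applied to projections of the components.

\begin{notation}
A \emph{measure} is a finite signed Borel measure on $\R$. It is \emph{one-sided} if it is concentrated on $[m,\infty)$ for some $m\in\R$. Let $N_s$ be the centered normal law with variance $s\ge0$, so that $N_0$ is the unit mass at $0$. We write
\[
\nu\equiv\tilde\nu\quad\text{if}\quad \nu-\tilde\nu=N_\epsilon*\rho\ \text{ for some $\epsilon>0$ and some measure $\rho$.}
\]
Here $\epsilon$ can always be decreased, because $N_\epsilon=N_\eta*N_{\epsilon-\eta}$ for $0<\eta<\epsilon$. Hence the measures congruent to $0$ form a linear space, closed under convolution with any measure. Congruences may therefore be added, scaled and convolved.
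\end{notation}

\begin{lemma}\label{lem:crit}
For $i=1,2,3$, let $P_i=N_{s_i}*R_i$, where $R_i\equiv\sigma_iQ_i$ for a sign $\sigma_i\in\{-1,1\}$ and a one-sided probability measure $Q_i$. Assume that $s_1\notin\{s_2,s_3\}$. If $a,b\in(0,1)$ and
\begin{equation}\label{eq:mixP}
aP_1+(1-a)P_2=bP_1+(1-b)P_3,
\end{equation}
then $a=b$.
\end{lemma}

\begin{proof}
Write (\ref{eq:mixP}) as $\sum_i c_iP_i=0$, with $(c_1,c_2,c_3)=(a-b,\,1-a,\,b-1)$. Let $s=\min_i s_i$ and $J=\{i:s_i=s\}$. The Fourier transform of $N_s$ has no zeros, so the common factor $N_s$ can be cancelled:
\[
0=\sum_{i=1}^3c_i\,N_{s_i-s}*R_i\ \equiv\ \sum_{i\in J}c_iR_i\ \equiv\ \sum_{i\in J}c_i\sigma_iQ_i .
\]
The last sum is one-sided. Being congruent to $0$, it has an analytic density, and so it is the zero measure (Lemma~\ref{lem:analytic}). Taking its total mass gives
\[
\sum_{i\in J}c_i\sigma_i=0 .
\]
By assumption, either $J=\{1\}$ or $J\subseteq\{2,3\}$. In the first case $c_1=0$, that is, $a=b$. In the second, since $c_2$ and $c_3$ are nonzero, we must have $J=\{2,3\}$ and $|c_2|=|c_3|$, that is, $1-a=1-b$.
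\end{proof}

Cancelling the smallest Gaussian factor is a known device, akin to the ordering of components in \citet{teicher}. \citet{schwarz} use it to identify the variance of normal noise when the signal avoids a set of positive Lebesgue measure, and \citet{chakraborty} cancel the smallest noise factor in finite mixtures of convolutions. What we add is the signed congruence $R_i\equiv\pm Q_i$ and its verification by reflection in the next section.

\section{Two-component skew normal mixtures}
\label{sec:sn}

We use the parametrizations of \citet{jain18}. Let $\phi_K(\cdot\mid\Omega)$ and $\Phi_K(\cdot\mid\Omega)$ be the density and distribution function of the centered normal law on $\R^K$ with covariance $\Omega$, and let $\phi$ and $\Phi$ be their standard univariate versions. A prime denotes transposition. Below, $\mu$ is a location parameter and $\Omega$ is positive definite.

\medskip
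\textbf{Univariate skew normal family:} For $\omega>0$ and $\lambda\in\R$, the law $\mathrm{SN}(\mu,\omega,\lambda)$ of \citet{azzalini85} has density
\[
\frac2\omega\,\phi\Big(\frac{x-\mu}{\omega}\Big)\,\Phi\Big(\frac{\lambda(x-\mu)}{\omega}\Big).
\]

\textbf{Multivariate skew normal families:} For $\Lambda\in\R^K$, the law $\mathrm{MSN}(\mu,\Omega,\Lambda)$ of \citet{azzalini96} has density
\[
2\,\phi_K(x-\mu\mid\Omega)\,\Phi\big(\Lambda'\Omega^{-1/2}(x-\mu)\big).
\]
For a $K\times K$ matrix $\Lambda$ with $\Omega-\Lambda\Lambda'$ positive semidefinite, the law $\mathrm{CFUSN}(\mu,\Omega,\Lambda)$ of \citet{arellano} has density
\[
2^K\phi_K(x-\mu\mid\Omega)\,\Phi_K\big(\Lambda'\Omega^{-1}(x-\mu)\mid I_K-\Lambda'\Omega^{-1}\Lambda\big).
\]

By Lemma~\ref{lem:rep}, each of the three is the law of
\begin{equation}\label{eq:rep}
X=\mu+A|Z|+W,\qquad Z\sim \mathcal N(0,I_q)\ \text{ and }\ W\sim\mathcal N(0,\Gamma)\ \text{ independent},
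\end{equation}
where $|Z|$ is taken coordinatewise. Table~\ref{tab:par} lists $q$, the $K\times q$ matrix $A$, and $\Gamma$.

\begin{table}[ht]
\centering
\caption{Parameters of the representation (\ref{eq:rep}). The matrix $\Gamma$ is the one in Table 1 of \citet{jain18}.}
\label{tab:par}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Family} & $q$ & $A$ & $\Gamma$\\ \hline\hline
$\mathrm{SN}(\mu,\omega,\lambda)$ & $1$ & $\omega\lambda/\sqrt{1+\lambda^2}$ & $\omega^2-A^2$\\ \hline
$\mathrm{MSN}(\mu,\Omega,\Lambda)$ & $1$ & $\Omega^{1/2}\Lambda/\sqrt{1+\Lambda'\Lambda}$ & $\Omega-AA'$\\ \hline
$\mathrm{CFUSN}(\mu,\Omega,\Lambda)$ & $K$ & $\Lambda$ & $\Omega-AA'$\\ \hline
\end{tabular}
\end{table}

\subsection{Identifiability}

\begin{theorem}\label{thm:main}
Let $f_1$ be an SN, MSN or CFUSN density with parameter $\Gamma_1$, and let $\mathcal P_0$ consist of all densities in the same family with $\Gamma\ne\Gamma_1$. Then $\mathcal F(\mathcal P_0,f_1)$ is identifiable.
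\end{theorem}

\begin{proof}
Suppose that (\ref{eq:mix}) holds. For $i=1,2,3$, let $X_i$ have density $f_i$, with parameters $\mu_i,A_i,\Gamma_i$ in (\ref{eq:rep}). The matrices $\Gamma_2-\Gamma_1$ and $\Gamma_3-\Gamma_1$ are symmetric and nonzero, so the product of their quadratic forms is a nonzero polynomial. Choose $t\in\R^K$ at which it does not vanish. Then the numbers $s_i=t'\Gamma_it$ satisfy $s_1\notin\{s_2,s_3\}$, and the laws $P_i$ of $t'X_i$ satisfy (\ref{eq:mixP}).

For $u\in\R$, let $H_u$ be the law of $u|Z_1|$ and let $\delta_u$ be the unit mass at $u$. Writing $t'A_i=(u_{i1},\dots,u_{iq})$, we obtain from (\ref{eq:rep}) that
\[
P_i=N_{s_i}*R_i,\qquad R_i=\delta_{t'\mu_i}*H_{u_{i1}}*\cdots*H_{u_{iq}}.
\]
By symmetry of the normal law, $H_u+H_{-u}=2N_{u^2}$. Hence $H_u\equiv-H_{|u|}$ for $u<0$. Applying this to each negative $u_{ij}$ gives
\[
R_i\equiv\pm Q_i,\qquad Q_i=\delta_{t'\mu_i}*H_{|u_{i1}|}*\cdots*H_{|u_{iq}|}.
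\]
Since $Q_i$ is a probability measure on $[t'\mu_i,\infty)$, Lemma~\ref{lem:crit} yields $a=b$.
\end{proof}

\begin{comm}[Comparison with the earlier statements]
The SN and MSN cases are exactly Theorems 1 and 2 of \citet{jain18}. Their Theorem 3 is the CFUSN case with $\mathcal P_0$ further restricted by $\Gamma_1-\Gamma\ne kvv'$ for every $k>0$ and every column $v$ of $\Lambda$. It follows from Theorem~\ref{thm:main}, because identifiability passes to subfamilies. That this restriction can be dropped is the conjecture in their Comment 4.1. Our proof uses only (\ref{eq:rep}), so it also allows rectangular skewness matrices, with $q$ varying from one component to another.
\end{comm}

\begin{comm}[The condition on $\Gamma$]
One cannot weaken $\Gamma\ne\Gamma_1$ to $f_0\ne f_1$. For $\lambda\ne0$, the densities $f_1$ of $\mathrm{SN}(0,1,\lambda)$ and $g$ of $\mathrm{SN}(0,1,-\lambda)$ satisfy the familiar identity $f_1+g=2\phi$. Therefore $\frac12f_1+\frac12\phi=\frac34f_1+\frac14g$. The reflection used in the proof is the half-normal form of the same identity.
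\end{comm}

\section{Auxiliary Results}
\label{sec:aux}

Both lemmas below are standard, and we include their proofs for completeness. The representation (\ref{eq:rep}) goes back to \citet{azzalini86} and \citet{henze} for SN, \citet{azzalini96} for MSN, and \citet{arellano} for CFUSN. \citet{jain18} use it to compute the CFUSN characteristic function.

\begin{lemma}\label{lem:analytic}
If $\nu$ is one-sided and $\nu\equiv0$, then $\nu=0$.
\end{lemma}

\begin{proof}
The measure $\nu=N_\epsilon*\rho$ has density
\[
g(x)=\frac1{\sqrt{2\pi\epsilon}}\int e^{-(x-y)^2/(2\epsilon)}\,\rho(dy).
\]
The integrand is an entire function of $x$, with modulus at most $e^{(\operatorname{Im}x)^2/(2\epsilon)}$ for every real $y$. Since $\rho$ is finite, $g$ is entire. It vanishes on a left half-line, and hence everywhere.
\end{proof}

\begin{lemma}\label{lem:rep}
With the parameters of Table~\ref{tab:par}, the vector $X$ in (\ref{eq:rep}) has the corresponding SN, MSN or CFUSN density.
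\end{lemma}

\begin{proof}
We may take $\mu=0$. The vector $Y=AZ+W$ is centered normal with covariance $\Omega=\Gamma+AA'$, and $X$ has the law of $Y$ conditioned on the event $\{Z\ge0\}$, whose probability is $2^{-q}$. The vector $V=A'\Omega^{-1}Y-Z$ is jointly normal with $Y$ and uncorrelated with it, so the two are independent. Its covariance is $I_q-A'\Omega^{-1}A$. Since $\{Z\ge0\}=\{V\le A'\Omega^{-1}Y\}$, Bayes' rule shows that $X$ has density
\[
2^q\,\phi_K(x\mid\Omega)\,\Phi_q\big(A'\Omega^{-1}x\mid I_q-A'\Omega^{-1}A\big).
\]
For $A=\Lambda$ this is the CFUSN density. For the MSN parameters, $\Gamma=\Omega^{1/2}(I_K+\Lambda\Lambda')^{-1}\Omega^{1/2}$ is a covariance matrix and $1-A'\Omega^{-1}A=(1+\Lambda'\Lambda)^{-1}$, so the last factor equals $\Phi(\Lambda'\Omega^{-1/2}x)$. Finally, SN is MSN with $K=1$ and $\Omega=\omega^2$.
\end{proof}

\section{Conclusions}

The single condition $\Gamma\ne\Gamma_1$ makes a two-component mixture with a known component identifiable in each of the SN, MSN and CFUSN families. The proof projects onto a line, reflects the half-normal terms, cancels the smallest Gaussian factor and compares total masses. The rank-one exception of \citet{jain18} arises when the leading asymptotic terms of the two candidate components cancel. Their signed total masses, $\pm(1-a)$ and $\pm(1-b)$, cancel only if $a=b$, so no exception arises here.

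\end{document}
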